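# Sign reversal of genetic risk prediction in a spatial autoregressive model with unnormalized similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial autoregressive risk prediction fits its coefficients on $n$ subjects, enlarges the genetic similarity matrices by $n'$ new subjects, and predicts the new outcomes jointly. We ask how large $n'$ may be. We assume independent subjects, centered outcomes, and similarities that are not renormalized when subjects are added.

For zero-diagonal similarities on a fixed panel of variants, we find the limiting predictor uniformly over all coefficient values. Under maximum likelihood or exact penalized likelihood, its covariance with the outcome is asymptotically nonnegative if $n'\le n$. This bound is sharp. For one additive variant of frequency 1/2, the limiting correlation under maximum likelihood jumps at $n'=n$ from the best attainable value $h$ to $-h$. For any single variant set with Euclidean distance and any trait with $0<h<1$, it tends to $-h$ as $n'/n$ grows.

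We also treat a Gaussian polygenic trait with $L$ independent common variants, the genomic relationship matrix, and $n,n'$ proportional to $L$. If the estimated coefficient tends to $\gamma>0$, the limiting covariance is negative exactly when, to leading order, $n+n'/(1+2\gamma)>2L/\gamma$.

**Keywords:** genetic similarity; phase transition; random matrices; risk prediction; spatial autoregressive model

## 1 | INTRODUCTION

A genetic risk model is usually trained on a study cohort and then applied to a much larger population. Wen, Shen, and Lu [1] proposed SARAL, a simultaneous autoregressive (SAR) model with one similarity matrix for each set of single-nucleotide variants (SNVs). Its coefficients are estimated from the training subjects and then inserted into a joint model for the training and testing subjects. A person's score therefore depends on who else is being scored. The simulations in [1] use one testing subject for every three training subjects. We ask how many subjects a fitted model can score at once.

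Kelejian and Prucha [2] and Goulard, Laurent, and Thomas-Agnan [3] studied SAR prediction when one SAR model holds for all units. The conditional mean is then optimal, and its covariance with the outcome cannot be negative. The simulations in [1] instead generate each outcome from that subject's own genotype and independent noise, and we study this setting. Models for dependent data can be incompatible across sample sizes, as McCullagh [4] and Shalizi and Rinaldo [5] have emphasized. Dense weights are also known to make SAR estimation irregular [6,7].

The closest analyses of prediction come from graph-based semi-supervised learning. Nadler, Srebro, and Zhou [8] showed that Laplacian predictors can become uninformative as unlabeled data accumulate. Mai and Couillet [9,10] gave random matrix analyses of Laplacian and centered-similarity predictors. To our knowledge, none of this work identifies a batch size at which a likelihood-fitted SAR predictor reverses sign.

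In this paper, we locate that batch size. For low-rank similarities, $n'\le n$ is the exact range in which likelihood-based fitting guarantees a nonnegative limiting covariance for every trait. For a polygenic model with independent variants, we obtain the whole boundary in closed form. Section 2 states the results, Section 3 gives examples, and the appendices contain the proofs.

## 2 | METHODS

### 2.1 | The spatial autoregressive predictor

Subject $i$ has genotype $G_i$ and outcome $Y_i$, with mean 0 and variance 1. Covariate effects are taken to be known and removed. For $k=1,\dots,K$, the matrix $S_k$ has zero diagonal and off-diagonal entries $s_k(G_i,G_j)$, where $s_k$ is symmetric. Subscripts 1 and 2 on bold vectors and matrix blocks refer to the training and testing subjects.

Let $V_n(\gamma)=I-\sum_k\gamma_kS_k$ on the training subjects. Up to a constant, the log-likelihood profiled over the error variance is

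$$\ell(\gamma)=\log|\det V_n(\gamma)|-\frac n2\log\frac{\|V_n(\gamma)\mathbf Y_1\|^2}{n}.$$

Given an estimate $\hat\gamma$, form $V=I-\sum_k\hat\gamma_kS_k$ on all $n+n'$ subjects and put $Q=V^2$. The Goldberger predictor of [1], written in precision form [3], is

$$\hat{\mathbf Y}=-Q_{22}^{-1}Q_{21}\mathbf Y_1. \tag{1}$$

We study the batch ratio and the predictive covariance,

$$\rho=n'/n,\qquad C=\mathbf Y_2^T\hat{\mathbf Y}/n'.$$

If $C<0$, then (1) has a larger mean square error than predicting zero for everyone.

### 2.2 | Low-rank similarities

Let the pairs $(G_i,Y_i)$ be independent and identically distributed. Suppose that $s_k(x,x)=0$, as holds for the weighted Euclidean distance in [1].

Genotypes take finitely many values. Hence there is a vector $\phi(x)\in\mathbb R^d$ of functions with $E\phi(G)\phi(G)^T=I$ whose span contains the constants and all the functions $s_k(x,\cdot)$. Then $s_k(x,x')=\phi(x)^TT_k\phi(x')$ for symmetric matrices $T_k$. Define

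$$a=E\{\phi(G)Y\},\qquad h=\|a\|,\qquad A=n\sum_k\hat\gamma_kT_k.$$

The best predictor in the span is $\phi^Ta$, and its correlation with $Y$ is $h$. Thus $h^2$ is the heritability captured by the span.

Let $\Phi_1$ and $\Phi_2$ have rows $\phi(G_i)^T$. Put $W_1=\Phi_1^T\Phi_1/n$ and $a_1=\Phi_1^T\mathbf Y_1/n$, and define $W_2$ and $a_2$ in the same way with $n'$.

**Condition A.** The ratio $\rho>0$ is fixed, $n\to\infty$, $d/n\to0$, and
$$\delta=\max_{j=1,2}\max\{\|W_j-I\|,\|a_j-a\|\}\to_P0.$$

By a *fixed panel* we mean that the similarities and the law of $(G,Y)$ do not depend on $n$, and that $0<h<1$. For a fixed panel, $\delta\to_P0$ by the law of large numbers, whatever the linkage disequilibrium.

#### 2.2.1 | The limiting predictor

Define

$$g_\rho(x)=\frac{x\{2-(1+\rho)x\}}{(1-\rho x)^2+\rho x^2}. \tag{2}$$

**Theorem 1.** *Under Condition A, with probability tending to 1, the following holds simultaneously for all $\hat\gamma$. The matrix $Q_{22}$ is invertible, $\hat{\mathbf Y}=\Phi_2c$, and*

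$$c=g_\rho(A)a+O(\delta),\qquad C=a^Tg_\rho(A)a+O(\delta).$$

*The implied constants depend only on $\rho$.*

No bound on $A$ is required. The theorem therefore covers models with noise SNV sets, whose coefficients need not converge.

#### 2.2.2 | The critical batch size

Call $\hat\gamma$ *ray-optimal* if $\ell(\hat\gamma)$ is finite and $\ell(\hat\gamma)\ge\ell(z\hat\gamma)$ for all $z\in[0,1]$. This includes the maximum likelihood estimator (MLE) and the MLE refitted after any selection of sets. It also includes every exact maximizer of $\ell(\gamma)-\sum_k\lambda_k|\gamma_k|$, with arbitrary data-dependent $\lambda_k\ge0$. Let

$$R=\{\|\mathbf Y_1\|^2-\|V_n(\hat\gamma)\mathbf Y_1\|^2\}/n$$

be the variance explained in the training sample.

**Theorem 2.** *Assume Condition A.*

a. *Guarantee: every ray-optimal estimator satisfies $R\ge-o_P(1)$ and*
$$C\ge(1-\rho)R-o_P(1).$$

b. *Sharpness: for a fixed panel with $K=1$, suppose that $a$ is an eigenvector of $T_1$ with nonzero eigenvalue. Then the MLE gives*
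$$c\to_P\frac{1-\rho}{1-\rho+\rho^2}\,a.$$
*The Pearson correlation in the testing sample tends to $h$ if $\rho<1$ and to $-h$ if $\rho>1$.*

c. *Correction: if a ray-optimal $\hat\gamma$ is replaced by $n\hat\gamma/(n+n')$ in (1), then $C\ge R/(1+\rho)-o_P(1)$ for every $\rho$.*

The next theorem shows that reversal in large batches does not need the eigenvector assumption.

**Theorem 3.** *Consider a fixed panel.*

a. *Fix the training data and any $\hat\gamma$, and let $\Pi$ be the orthogonal projection onto the range of $A$. Almost surely, as $n'\to\infty$, $\hat{\mathbf Y}=\Phi_2c$ with $\rho c\to-\Pi a_1$.*

b. *Suppose that $T_1a,\dots,T_Ka$ are linearly independent. Let $\theta^*$ minimize $\|a-\sum_k\theta_kT_ka\|$, put $A^*=\sum_k\theta_k^*T_k$, and suppose that $A^*a\ne0$. For fixed $\rho$ and $n\to\infty$, the MLE gives $c\to_Pg_\rho(A^*)a$, and this limit never equals $a$. The limit of $C$ is negative for all $\rho>2/x_+-1$, where $x_+$ is the smallest positive eigenvalue of $A^*$. If $A^*$ is invertible, the limiting Pearson correlation tends to $-h$ as $\rho\to\infty$.*

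c. *Suppose that the panel is one SNV set and $s_1$ is a Euclidean distance with positive weights. Then all the hypotheses of part (b), including invertibility, hold for every trait with $0<h<1$, and $h^2=\operatorname{Var}E(Y\mid G)$.*

In part (a), $\Pi a_1$ is the usual moment estimate of the regression coefficients on the range of $A$. A very large batch thus produces a negative multiple of an ordinary regression predictor.

### 2.3 | Many variants

We now let the number of variants be comparable to the sample sizes.

**Condition B.** The $(n+n')\times L$ standardized genotype matrix $Z$ has independent, uniformly bounded entries with mean 0 and variance 1. The outcomes are $\mathbf Y=Z\beta+\epsilon$, where $Z$, $\beta\sim N(0,h^2I/L)$, and $\epsilon\sim N(0,(1-h^2)I)$ are independent and $0<h<1$. There is one similarity matrix, namely $ZZ^T/L$ with its diagonal set to zero. Finally, $L\to\infty$, $n/L\to\alpha>0$, and $n'/L\to\alpha'>0$.

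**Theorem 4.** *Assume Condition B, and let $\hat\gamma$ be any estimator with $\hat\gamma\to_P\gamma>0$. Then $C$ converges in probability to a constant that is positive, zero, or negative according as*

$$\Delta=\frac2\gamma-\alpha-\frac{\alpha'}{1+2\gamma} \tag{3}$$

*is positive, zero, or negative.*

The constant is given in Equation (B4). The boundary (3) involves only the sample sizes, the number of variants, and the fitted coefficient, so it can be checked before predicting.

**Theorem 5.** *Assume Condition B, and let $\hat\gamma$ maximize $\ell$ over the conventional parameter space, on which $V_n(\gamma)$ is positive definite. Put $u=\sqrt\alpha$ if $h^2\ge\frac13+\alpha^{-1/2}$. Otherwise, let $u$ be the unique solution in $(0,\sqrt\alpha)$ of*

$$\psi(u):=\frac{u(u^2+\alpha u+2\alpha)}{\alpha(2u^2+\alpha)}=h^2.$$

*Then $\hat\gamma\to_P\gamma^*=(\alpha+u+\alpha/u)^{-1}$. The limiting covariance changes from positive to negative as $\alpha'/\alpha$ crosses*

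$$\rho^*=(1+2\gamma^*)\left(1+\frac{2u}{\alpha}+\frac2u\right). \tag{4}$$

*Moreover, $\rho^*>1$, and $\rho^*\to1$ as $\alpha\to\infty$ with $h$ fixed.*

## 3 | EXAMPLES

### 3.1 | Example 1: one causal variant

Let $G\sim\mathrm{Binomial}(2,1/2)$, $s(x,x')=|x-x'|$, and $E(Y\mid G)\propto G-1$. Since

$$E\{|x-G|(G-1)\}=-(x-1)/2,\qquad x=0,1,2,$$

Theorem 2(b) applies. At the ratio $\rho=1/3$ used in [1], the predictions converge to $6/7$ of the true genetic values. At $\rho=1$ they converge to zero. At $\rho=2$ they converge to $-1/3$ of the true values, so the subjects at highest risk receive the lowest scores.

The mechanism is as follows. Fitting makes the eigenvalue of $\hat\gamma S$ in the direction of the trait close to 1. Adding the testing subjects multiplies it by $1+\rho$, so the corresponding eigenvalue of $Q$ is close to $\rho^2$. For $\rho>1$, the enlarged model gives the genetic direction less variance than pure noise. It then predicts testing outcomes that cancel the training signal.

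### 3.2 | Example 2: a polygenic trait

Table 1 evaluates Equation (4). It involves no simulation.

**TABLE 1** Critical batch ratio under Condition B with $h^2=1/2$

| $n/L$ | 1 | 4 | 36 | 400 |
|---|---|---|---|---|
| $\gamma^*$ | 0.187 | 0.107 | 0.0208 | 0.00227 |
| Critical $n'/n$ | 13.35 | 4.44 | 1.74 | 1.21 |

## 4 | DISCUSSION

In the settings studied here, the size of the testing batch can determine the sign of a SAR risk score. The 75/25 split in [1] lies within the range covered by the guarantee of Theorem 2(a), whereas scoring a large population at once need not. Requiring $V$ to be invertible gives no protection, because $V^2$ is a valid precision matrix even when $V$ has negative eigenvalues. Under Condition A, multiplying the coefficients by $n/(n+n')$ prevents reversal, although the scores still depend on the batch.

The results have several limits. Theorem 2 concerns exact penalized maximizers, whereas [1] computes a one-step approximation. That approximation is covered by Theorems 1 and 3(a), and by Theorem 4 when it converges to a positive limit. We have not treated jointly estimated covariate effects. Theorems 1 to 3 allow linkage disequilibrium, but Theorems 4 and 5 do not, and the boundary for many correlated variants remains open.

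## APPENDIX A | PROOFS OF THEOREMS 1 TO 3

### A.1 | Proof of Theorem 1

Stack $\Phi_1$ and $\Phi_2$ into $\Phi$. Put $W=W_1+\rho W_2$ and $N=2A-AWA$. Then $V=I-\Phi A\Phi^T/n$ and $Q=I-\Phi N\Phi^T/n$. Any solution of $Q_{22}\hat{\mathbf Y}=-Q_{21}\mathbf Y_1$ therefore satisfies

$$\hat{\mathbf Y}=\Phi_2c,\qquad c=Nb,\qquad b=a_1+\rho W_2c. \tag{A1}$$

Suppose that $6(1+\rho)\delta\le1$. Then $W_2$ is invertible and $Hb=W_2^{-1}a_1$, where $H=W_2^{-1}-\rho N$.

Let $D(x)$ be the denominator of (2), and put $H_0=D(A)$. We have $D(x)\ge\max\{1/(1+\rho),\rho x^2\}$. Hence $\|H_0^{-1}\|\le1+\rho$ and $\|\sqrt\rho\,AH_0^{-1/2}\|\le1$. Since

$$H-H_0=(W_2^{-1}-I)+\rho A\{W-(1+\rho)I\}A,$$

it follows that

$$\|H_0^{-1/2}(H-H_0)H_0^{-1/2}\|\le3(1+\rho)\delta\le\tfrac12.$$

Thus $H$ is invertible and $\|H^{-1}-H_0^{-1}\|\le6(1+\rho)^2\delta$, uniformly in $A$. Applying (A1) to the homogeneous equation shows that $Q_{22}$ has trivial kernel.

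Finally, $g_\rho=(1/D-1)/\rho$ is bounded and $\|a\|\le1$. Therefore

$$c=W_2^{-1}(b-a_1)/\rho=g_\rho(A)a+O(\delta).$$

The formula for $C$ follows from $C=a_2^Tc$. ∎

### A.2 | Two consequences of the likelihood

We use Chebyshev's extremal inequality [11]. If a real polynomial $q$ has degree at most $d$ and $|x-z_0|\ge r$, then

$$|q(x)|\le(2|x-z_0|/r)^d\max_{|z-z_0|\le r}|q(z)|. \tag{A2}$$

The determinant $\det V_n(\gamma)=\det(I_d-n\sum_k\gamma_kT_kW_1)$ has degree at most $d$ along every line.

Put $m_1=a_1^TAa_1$ and $m_2=a_1^TAW_1Aa_1$, so that $R=2m_1-m_2$.

**Lemma 1.** *Under Condition A, a ray-optimal estimator satisfies $m_2=O_P(1)$ and $m_2\le m_1+o_P(1)$.*

*Proof.* Let $\sigma^2=\|\mathbf Y_1\|^2/n=O_P(1)$, and let

$$e(z)=\|V_n(z\hat\gamma)\mathbf Y_1\|^2/n=\sigma^2-2zm_1+z^2m_2.$$

Put $q(z)=\det V_n(z\hat\gamma)$. For $0<\eta\le1/2$, (A2) gives a point $z\in[1-2\eta,1-\eta]$ with $|q(1)|\le6^d|q(z)|$. Ray-optimality then gives

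$$e(1)\le\exp(\varepsilon)\,e(z),\qquad \varepsilon=(2d/n)\log6\to0.$$

First take $\eta=1/2$. For large $n$, the triangle inequality gives

$$\sqrt{m_2}-\sigma\le\sqrt{e(1)}\le\tfrac32\left(\sigma+\tfrac12\sqrt{m_2}\right).$$

Hence $m_2\le100\sigma^2$ and $e(1)\le121\sigma^2$.

Next take $\eta=\sqrt\varepsilon$. Then

$$(1-z)\{2(m_2-m_1)-(1-z)m_2\}=e(1)-e(z)\le\varepsilon e(1).$$

This yields $2(m_2-m_1)\le321\sigma^2\sqrt\varepsilon$. ∎

**Lemma 2.** *For a fixed panel with $T_1a,\dots,T_Ka$ linearly independent, the MLE satisfies $\hat\theta=n\hat\gamma\to_P\theta^*$.*

*Proof.* Lemma 1 and linear independence give $\hat\theta=O_P(1)$. Uniformly on compact sets,

$$e_n(\theta):=\|V_n(\theta/n)\mathbf Y_1\|^2/n\ \to_P\ 1-h^2+\Big\|a-\sum_k\theta_kT_ka\Big\|^2.$$

Apply (A2) on the line $\theta^*+z(\hat\theta-\theta^*)$, with $z_0=0$ and $r=1/n$. Since $\hat\theta$ maximizes the likelihood, some $|z|\le1/n$ satisfies

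$$e_n(\hat\theta)\le(2n)^{2d/n}e_n\{\theta^*+z(\hat\theta-\theta^*)\}=e_n(\theta^*)+o_P(1).$$

The limit of $e_n$ is a strictly convex quadratic with minimizer $\theta^*$, which proves the claim. ∎

### A.3 | Proof of Theorem 2

Let $p(x)=2x-(1+\rho)x^2$. Then $D=1-\rho p$, so $g_\rho-p=\rho p^2/D\ge0$.

Since $g_\rho$ is bounded, Theorem 1 gives $C=a_1^Tg_\rho(A)a_1+o_P(1)$. Lemma 1 gives $\|Aa_1\|^2=m_2+o_P(1)$ and $0\le m_2\le R+o_P(1)$. Therefore

$$C\ge2m_1-(1+\rho)m_2-o_P(1)=R-\rho m_2-o_P(1)\ge(1-\rho)R-o_P(1).$$

This proves (a). Part (c) follows in the same way from

$$g_\rho\{x/(1+\rho)\}\ge(2x-x^2)/(1+\rho).$$

In (b), Lemma 2 gives $A\to_PA^*$ with $A^*a=a$. Hence $c\to_Pg_\rho(1)a$, which is the stated limit. The correlation statement follows from the law of large numbers. ∎

### A.4 | Proof of Theorem 3

(a) By (A1), the vector $w=\rho c$ lies in the range of $A$ and solves

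$$\{\rho^{-2}I-(N/\rho)W_2\}w=(N/\rho)a_1.$$

Almost surely, $W_2\to I$ and $N/\rho\to-A^2$. The operator on the left preserves the range of $A$, and it converges there to the invertible operator $A^2$. The solution is therefore eventually unique, and $w\to-\Pi a_1$. The same argument for the homogeneous equation shows that $Q_{22}$ is eventually invertible.

(b) The limit of $c$ follows from Theorem 1 and Lemma 2. The normal equations give $a^TA^*a=\|A^*a\|^2>0$, so $x_+$ exists. Also,

$$1-g_\rho(x)=\{1-(1+\rho)x\}^2/D(x).$$

Thus $g_\rho(A^*)a=a$ would force $A^*a=a/(1+\rho)$, which contradicts the normal equations.

If $\rho>2/x_+-1$, then $g_\rho$ is negative at every nonzero eigenvalue of $A^*$. Since $g_\rho(0)=0$ and $A^*a\ne0$, we obtain $a^Tg_\rho(A^*)a<0$.

Finally, $\rho g_\rho(x)\to-1$ for each $x\ne0$. If $A^*$ is invertible, then $\rho g_\rho(A^*)a\to-a$, and the correlation tends to $-h$.

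(c) The Euclidean distance matrix of two or more distinct points is nonsingular. Its quadratic form is strictly negative on nonzero vectors whose entries sum to zero [12]. The first fact shows that $\phi$ spans all functions of the genotype and that $T_1$ is invertible. Hence $f=\phi^Ta$ equals $E(Y\mid G)$.

Since $Ef(G)=0$, the second fact gives $a^TT_1a=E\{f(G)s_1(G,G')f(G')\}<0$, where $G'$ is an independent copy of $G$. Thus $\theta^*\neq0$, and $A^*$ is invertible. ∎

## APPENDIX B | PROOFS OF THEOREMS 4 AND 5

Auxiliary notation from Appendix A is reused with new meanings. We need the following standard facts.

- **(F1)** Under Condition B, the Gram matrices obey the Marchenko–Pastur law, and their largest eigenvalues converge to its upper edge [13, Chapters 3 and 5].
- **(F2)** Consider an $m\times k$ matrix with independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-cx^2}$, its singular values lie within $\sqrt m\pm(M\sqrt k+x)$. The constants depend only on the sub-Gaussian norm [14, Theorem 5.39].
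- **(F3)** Let $z_i^T$ be the rows of $Z$. If each matrix $F_i$ is independent of $z_i$ and $\max_i\|F_i\|=O_P(1)$, then $\max_i|z_i^TF_iz_i-\operatorname{tr}F_i|/L\to_P0$. This follows from the Hanson–Wright inequality [15] and a union bound.

Step 3 below uses the standard leave-one-out resolvent method [13].

### B.1 | Proof of Theorem 4

Put $t=\gamma/(1+\gamma)\in(0,1)$, $\Omega=ZZ^T/L$, $B_j=tZ_j^TZ_j/L$, and $\tau=L^{-1}\operatorname{tr}$. By (F1) and (F3),

$$\|V/(1+\gamma)-(I-t\Omega)\|\to_P0.$$

Scaling $V$ does not change (1). We therefore work with

$$Q=(I-t\Omega)^2=I-(t/L)Z(2I-B_1-B_2)Z^T.$$

Step 1 shows that $\|Q_{22}^{-1}\|=O_P(1)$, so this replacement changes $C$ by $o_P(1)$.

By (F1), the spectral distribution of $B_2$ converges to a law $\nu$ with no atoms in $(0,\infty)$. It satisfies $x\,d\nu(x)=t\alpha'\,d\omega(x)$, where $\omega$ is the semicircle law with mean $\mu=t(1+\alpha')$ and variance $v=t^2\alpha'$.

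**Step 1: bounded inverses.** Let

$$J=(I-B_2)^2+B_2^{1/2}B_1B_2^{1/2},\qquad \Gamma=B_2^{1/2}J^{-1}B_2^{1/2}.$$

Define $B_{1,i}$, $J_i$, and $\Gamma_i$ by deleting training subject $i$.

Let $\mathcal E$ be the spectral subspace of $B_2$ for the interval $[1-\eta,1+\eta]$. Given $\kappa>0$, choose $\eta\in(0,1/2)$ so that $\dim\mathcal E\le\kappa L$ with probability tending to 1. Take $\kappa$ small, condition on $Z_2$, and apply (F2) with a union bound over $i$. With probability tending to 1,

$$w^TB_{1,i}w\ge(t\alpha/4)\|w\|^2\quad\text{for all }w\in\mathcal E\text{ and all }i.$$

The norms of $B_1$ and $B_2$ are also bounded with probability tending to 1. For $w=w'+w''\in\mathcal E\oplus\mathcal E^\perp$, we obtain positive constants such that

$$(w^TJ_iw)^{1/2}\ge\max\{\eta\|w''\|,\ c_1\|w'\|-M_1\|w''\|\}\ge c_2\|w\|.$$

Since $J\succeq J_i$, the matrices $J^{-1}$ and $J_i^{-1}$ are uniformly bounded.

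The polar decomposition $\sqrt{t/L}\,Z_2=OB_2^{1/2}$ gives $Q_{22}-I=O(J-I)O^T$. Hence $Q_{22}^{-1}$ is bounded too, and $\Gamma=(t/L)Z_2^TQ_{22}^{-1}Z_2$.

**Step 2: reduction to a trace.** Given $Z$, the statistic $C$ is a Gaussian quadratic form with variance $O_P(1/L)$. Its mean is $-h^2\operatorname{tr}(Q_{22}^{-1}Q_{21}\Omega_{12})/n'$. Therefore

$$C=\frac{h^2}{t\alpha'}\,\tau\{\Gamma(2I-B_1-B_2)B_1\}+o_P(1). \tag{B1}$$

**Step 3: the limit of the trace.** Put $s_L=\alpha t/\{1+t\tau(\Gamma)\}$. The Sherman–Morrison formula gives

$$z_i^T\Gamma=\frac{z_i^T\Gamma_i}{1+tz_i^T\Gamma_iz_i/L}.$$

Perturbations of bounded rank and bounded norm change $\tau$ by $O(1/L)$. Expand the last factor $B_1=(t/L)\sum_{i\le n}z_iz_i^T$ and apply (F3). For any matrix $F$ of bounded norm that depends only on $Z_2$, this gives

$$\tau(\Gamma FB_1)=s_L\tau(\Gamma F)+o_P(1). \tag{B2}$$

Since $B_1z_i=B_{1,i}z_i+t(\|z_i\|^2/L)z_i$, the same expansion gives

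$$\tau(\Gamma B_1^2)=s_L\{\tau(\Gamma B_1)+t\tau(\Gamma)\}+o_P(1)=s_L(s_L+t)\tau(\Gamma)+o_P(1).$$

The trace in (B1) is therefore $s_L\tau[\Gamma\{(2-t-s_L)I-B_2\}]+o_P(1)$.

Let $s>0$ solve

$$s\{1+t\,r(s)\}=\alpha t,\qquad r(s)=\int\frac{x\,d\nu(x)}{(1-x)^2+sx}. \tag{B3}$$

The left side is jointly continuous in $(s,\alpha')$, and it increases strictly from 0 to $\infty$ in $s$. Thus $s$ exists, is unique, is continuous in $(\alpha,\alpha')$, and is at most $\alpha t$.

Put $\bar\Gamma=B_2\{(I-B_2)^2+sB_2\}^{-1}$. The resolvent identity gives $\Gamma-\bar\Gamma=\bar\Gamma(sI-B_1)\Gamma$. By (B2), for $F=I$ or $F=B_2$,

$$\tau\{F(\Gamma-\bar\Gamma)\}=(s-s_L)\tau(\Gamma F\bar\Gamma)+o_P(1).$$

We also have $\tau(\bar\Gamma)\to_Pr(s)$ and $s-s_L=ss_L\{\tau(\Gamma)-r(s)\}/\alpha$. Taking $F=I$ gives

$$\{\tau(\Gamma)-r(s)\}\{1-ss_L\tau(\Gamma\bar\Gamma)/\alpha\}=o_P(1).$$

Because $\Gamma\succeq0$ and $s\bar\Gamma\preceq I$, the second factor is at least $1-s_L\tau(\Gamma)/\alpha=1/\{1+t\tau(\Gamma)\}$. By Step 1, this is bounded away from zero. Hence $\tau(\Gamma)\to_Pr(s)$, $s_L\to_Ps$, and $\tau\{B_2(\Gamma-\bar\Gamma)\}\to_P0$. We conclude that

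$$C\to_Ph^2s\,\Psi,\qquad \Psi=\int\frac{2-t-s-x}{(1-x)^2+sx}\,d\omega(x). \tag{B4}$$

**Step 4: the zeros of $\Psi$.** Factor $(1-x)^2+sx=(\zeta_1-x)(\zeta_2-x)$. Then $\zeta_1+\zeta_2=2-s$ and $\zeta_1\zeta_2=1$, and neither root lies in $[0,\infty)$. The Cauchy transform of the semicircle law gives $\int d\omega(x)/(\zeta_j-x)=1/u_j$, where $|u_j|>\sqrt v$ and

$$\zeta_j=\mu+u_j+\frac v{u_j}=\frac{(u_j+t)(u_j+t\alpha')}{u_j}.$$

Put $p=u_1u_2$ and $U=u_1+u_2$. The sum and the product of the roots become

$$2-s=2\mu+U(1+v/p), \tag{B5}$$

$$(p+tU+t^2)(p+t\alpha'U+t^2\alpha'^2)=p. \tag{B6}$$

Since $\zeta_2-\zeta_1=(u_2-u_1)(1-v/p)$, partial fractions give

$$\int\frac{d\omega(x)}{(1-x)^2+sx}=\frac1{p-v},\qquad \int\frac{(x-\mu)\,d\omega(x)}{(1-x)^2+sx}=\frac{vU}{p(p-v)}.$$

These identities extend to a double root by continuity. Together with (B3) and (B5), they yield

$$s=\alpha t(1-v/p),\qquad \Psi=\frac{U+t\alpha'}{p-v}.$$

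Suppose that $\Psi=0$. Then $U=-t\alpha'$, and (B6) reduces to $p=v+1-t^2$. Equation (B5) becomes $2(1-t)=t(\alpha+\alpha')(1-t^2)/p$. Substituting for $p$ gives

$$t(1+t)\alpha+t(1-t)\alpha'=2(1-t^2).$$

Since $(1-t)/t=1/\gamma$ and $(1-t)/(1+t)=1/(1+2\gamma)$, this is the equation $\Delta=0$.

**Step 5: the sign.** Fix $\gamma$. The function $\Psi$ is continuous on the quadrant $\alpha,\alpha'>0$. By Step 4, it has constant nonzero sign on each of the convex regions $\{\Delta>0\}$ and $\{\Delta<0\}$.

For small $\alpha$ and $\alpha'$, we have $\Delta>0$, and the numerator in (B4) is close to $2-2t>0$ on the support of $\omega$. For large $\alpha'$, we have $\Delta<0$, and the support lies in $(2,\infty)$, where the numerator is negative. This determines both signs. Continuity gives $\Psi=0$ on the line $\Delta=0$. ∎

### B.2 | Proof of Theorem 5

Let $S$ be the training similarity matrix. Unimodality of the SAR likelihood is known [16], and we include the short argument needed here. The function

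$$(p,q)\mapsto\log\det(pI-qS)-\tfrac12\|(pI-qS)\mathbf Y_1\|^2$$

is concave on the cone $pI-qS\succ0$. On this cone $p>0$, because $\operatorname{tr}S=0$. Its maximum along the ray $q=\gamma p$ is $\ell(\gamma)-n/2$. The superlevel sets of $\ell$ are thus images of convex sets under $q/p$, and so they are intervals.

By (F1) and (F3), $\lambda_{\max}(S)\to_P\alpha+2\sqrt\alpha=:1/\gamma_+$. The limiting spectral law $\pi$ of $S$ has first three moments $0$, $\alpha$, and $\alpha^2$. Given $Z$, the covariance of $\mathbf Y_1$ is $I+h^2S+o_P(1)$ in operator norm. Thus, for $0<\gamma<\gamma_+$ and $\zeta=1/\gamma$,

$$\frac{\ell(\gamma)}n\to_P\Lambda=\int\log(\zeta-x)\,d\pi(x)-\frac12\log N(\zeta),$$

where $N(\zeta)=(\zeta-h^2\alpha)^2+\alpha+h^2(1-h^2)\alpha^2$.

Write $\zeta=\alpha+u+\alpha/u$ with $0<u<\sqrt\alpha$, so that $\gamma$ increases with $u$. The Marchenko–Pastur equation gives $\int d\pi(x)/(\zeta-x)=1/(\zeta-u)$. Hence

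$$(\zeta-u)N(\zeta)\frac{d\Lambda}{d\zeta}=N(\zeta)-(\zeta-h^2\alpha)(\zeta-u)=\frac{\alpha(2u^2+\alpha)}u\{\psi(u)-h^2\}.$$

The derivative $\psi'(u)$ has the sign of $2u^4-\alpha u^2+2\alpha^2u+2\alpha^2$, which is positive because $u^2\le\alpha$. Also, $\psi(0)=0$ and $\psi(\sqrt\alpha)=\frac13+\alpha^{-1/2}$.

As a function of $\gamma$, $\Lambda$ therefore increases strictly on $(0,\gamma^*)$ and decreases strictly on $(\gamma^*,\gamma_+)$. The second interval may be empty. Pointwise convergence, unimodality of $\ell$, and the bound $\hat\gamma<1/\lambda_{\max}(S)$ now give $\hat\gamma\to_P\gamma^*$.

Solving $\Delta=0$ at $\gamma^*$ gives (4), and both of its factors exceed 1. As $\alpha\to\infty$, $\psi\to0$ uniformly on bounded sets, so $u\to\infty$. Since $u/\alpha\le\alpha^{-1/2}$ and $\gamma^*\le1/\alpha$, we obtain $\rho^*\to1$. ∎
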